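\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathbb B_d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\Reg}{\operatorname{Regret}}

\title{Regret Transfer for Dueling Feedback without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that is trained on preferences sees only which of two candidates won a noisy comparison.
Lu, Jadav, Pedramfar, Singh and Aggarwal (2026) showed that one such bit per round is enough to inherit the static, adaptive and dynamic regret guarantees of first-order online convex optimization.
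We give an elementary proof of their transfer theorem, for the same algorithm and under the same hypotheses.
We pair each random direction with its mirror image, so that the four resulting query points form a rectangle, and compare two secant slopes of a convex function of one variable.
The proof uses no smoothed loss, no divergence theorem and no derivative of the loss.
It lowers the coefficient $2d/(d+1)$ of the link error to $2-1/\sqrt d$.
The same pairing, followed by the mean value theorem, proves their ellipsoidal regret bound for smooth losses.
\end{abstract}

\section{Introduction}

People often find it easier to choose between two options than to score either one, and learning systems for search and control exploit this \citep{yue2009,christiano2017}.
For continuous decisions, much of the theory concerns a single fixed objective \citep{yue2009,kumagai2017,saha2021,saha2025}.
Appendix~\ref{app:related} reviews this work and the origin of the ideas used below.

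\citet{lu2026} allow an adversary to change the convex loss in every round.
Their Duel-To-First-Order (DTFO) wrapper builds a surrogate loss from each comparison and passes it to a first-order algorithm.
Their main theorem says that the true regret exceeds the surrogate regret by at most a constant times $\delta$ per round, where $\delta$ is the exploration radius.
The constant stays bounded as the dimension $d$ grows.

Their proof, the only one we know of, identifies the mean of the gradient estimator.
Following \citet{flaxman2005}, it averages the loss over a ball and converts a surface integral into a volume integral of gradients.
Since the losses are only Lipschitz, this calls for almost-everywhere differentiability, a weak chain rule and a divergence theorem obtained by mollification.
Yet neither gradients of the loss nor ball averages occur in the statement, so it is natural to ask:
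\begin{center}
\emph{Does the transfer theorem follow directly from the definition of convexity?}
\end{center}
It does. Regret depends on just one component of the estimator, the one along the line from the comparator to the current point.
By symmetry, the mean of that component is an average of secant slopes, and convexity bounds each slope separately.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An elementary proof of interval regret transfer} (Section~\ref{sec:dtfo}).
Theorem~\ref{thm:main} is Theorem~1 of \citet{lu2026} with a slightly smaller constant.
It is the average of one deterministic inequality, Lemma~\ref{lem:four}.
\item \textbf{The smooth case by the same pairing} (Section~\ref{sec:smooth}).
Theorem~\ref{thm:smooth} is their Theorem~6 with one term halved.
This part is not needed for Theorem~\ref{thm:main}.
\end{itemize}
The algorithms and regret rates belong to \citet{lu2026}. Our contribution is the argument.

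\paragraph{Technical Novelty.}
\begin{itemize}
\item \textbf{A mirror chosen by the comparator:}
We reflect the random direction in the hyperplane orthogonal to the displacement from the comparator.
The reflection is used only in the analysis and costs no extra query.
\item \textbf{Bounds on each rectangle:}
Both the loss and the link are handled before any expectation is taken.
We then need only two facts about a uniform unit vector: its law is invariant under reflections, and each coordinate has second moment $1/d$.
Table~\ref{tab:compare} shows what this replaces.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{.15\textwidth}p{.46\textwidth}p{.32\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{lu2026}} & \textbf{This paper}\\
\midrule
Estimator mean & Divergence theorem for Lipschitz functions, by extension and mollification (their Lemma~4) & One reflection, \eqref{eq:reflect}\\
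\addlinespace
Convexity & Supporting inequality for the smoothed loss, from almost-everywhere gradients (their Lemma~3) & Two secant slopes, \eqref{eq:secant}\\
\addlinespace
Link error & Weak chain rule and a vector bias identity (their Lemma~1) & One scalar estimate, \eqref{eq:link}\\
\addlinespace
Query loss & Radial coupling of sphere and ball (their Lemma~5) & The Lipschitz property\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of the transfer theorem.}
\label{tab:compare}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Online Setup and Assumptions.}
We work in the model of \citet{lu2026}.
Vector norms are Euclidean.
The domain $\K\subset\mathbb R^d$ is compact and convex, has diameter $D$, and contains the closed unit ball $\B$.
The losses $f_1,\dots,f_T:\K\to\mathbb R$ are fixed in advance.
They are $G$-Lipschitz and $\sigma$-strongly convex, meaning that $f_t-\frac\sigma2\norm{\cdot}^2$ is convex, for a known $\sigma\ge0$.
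For $0<\delta\le1/2$, the set $\K_\delta=\{x:x+\delta\B\subseteq\K\}$ is closed, convex and contains $0$.
We write $\Pi_{\K_\delta}$ for the Euclidean projection onto it.

\paragraph{Dueling Feedback.}
Let $\mathcal F_{t-1}$ be the history before the random direction of round $t$ is drawn, and let $\E_t=\E[\,\cdot\mid\mathcal F_{t-1}]$.
A query $(w_t^+,w_t^-)\in\K^2$ is answered by a bit $o_t\in\{-1,1\}$ with
\[
 \E[o_t\mid\mathcal F_{t-1},w_t^+,w_t^-]=\rho\bigl(f_t(w_t^+)-f_t(w_t^-)\bigr).
\]
\begin{assumption}[Link]\label{ass:link}
The link $\rho:\mathbb R\to[-1,1]$ has $\rho'(0)=-\gamma$ for a known $\gamma>0$, and $|\rho''|\le M$ on $[-2G,2G]$.
\end{assumption}
\noindent It is convenient to normalize. With $\psi=-\rho/\gamma$ and $\kappa=M/\gamma$,
\begin{equation}\label{eq:psi}
 |\psi'(x)-1|\le\kappa|x|\qquad\text{for }|x|\le2G.
\end{equation}

\paragraph{Regret.}
For an interval $I\subseteq[1,T]$ and comparators $W^*=(w_t^*)_{t\in I}$ in $\K$, both fixed independently of the learner's randomization, put
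\[
 \Reg(W^*,I)=\E\sum_{t\in I}\left(\frac{f_t(w_t^+)+f_t(w_t^-)}2-f_t(w_t^*)\right).
\]
Dynamic regret is the case $I=[1,T]$.
Adaptive regret on $I$ is the maximum over constant comparator sequences, and static regret $\Reg_S(T)$ is adaptive regret on $[1,T]$.

\section{DTFO Reduction by Reflection}
\label{sec:dtfo}

Section~\ref{sec:wrapper} recalls the wrapper, Section~\ref{sec:four} gives the pairing and the four-point inequality, and Section~\ref{sec:transfer} combines them.
Appendices~\ref{app:four} and~\ref{app:main} contain the complete proofs.

\subsection{The wrapper}
\label{sec:wrapper}

In round $t$, an arbitrary base algorithm proposes an $\mathcal F_{t-1}$-measurable point $w_t\in\K_\delta$.
The wrapper draws $U_t$ uniformly from the unit sphere, independently of $\mathcal F_{t-1}$, and queries $w_t^\pm=w_t\pm\delta U_t$.
It returns to the base algorithm the surrogate loss
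\begin{equation}\label{eq:surrogate}
 q_t(w)=\ip{\widehat g_t}{w}+\frac\sigma2\norm{w-w_t}^2,
 \qquad \widehat g_t=-\frac d{2\gamma\delta}\,o_tU_t.
\end{equation}

\subsection{Reflection identity and four-point inequality}
\label{sec:four}

Fix a round and a point $v\in\K_\delta$, condition on $\mathcal F_{t-1}$, and drop the index $t$ from $f_t,w_t,U_t,\widehat g_t$.
Write $w-v=re$ with $r\ge0$ and $\norm e=1$, and set
\begin{equation}\label{eq:notation}
\begin{gathered}
 s=|\ip Ue|,\qquad z=U-\ip Ue e,\\
 \Delta(x)=f(w+\delta x)-f(w-\delta x),\qquad \Delta_\pm=\Delta(z\pm se).
\end{gathered}
\end{equation}
Reflection in the hyperplane $e^\perp$ preserves the law of $U$.
So, given $s$ and $z$, the direction $U$ is $z+se$ or $z-se$ with equal probability.
Averaging first over the bit and then over this sign gives
\begin{equation}\label{eq:reflect}
 \E_t\ip{\widehat g}{w-v}
 =\frac{dr}{2\delta}\,\E_t\bigl[\psi(\Delta(U))\ip Ue\bigr]
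 =\E_t\!\left[d\,s^2\cdot r\,\frac{\psi(\Delta_+)-\psi(\Delta_-)}{4\delta s}\right],
\end{equation}
where the last integrand is read as $0$ when $s=0$.
The squared coordinates of $U$ in an orthonormal basis have equal means and sum to one. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:moments}
 \E_t[d\,s^2]=1,\qquad \E_t[d\,s^3]\ge d\,(\E_ts^2)^{3/2}=d^{-1/2}.
\end{equation}
Thus \eqref{eq:reflect} is a weighted average of difference quotients.
Each quotient depends on $f$ only at the corners $w\pm\delta z\pm\delta se$ of a rectangle with two sides parallel to $w-v$.
Lemma~\ref{lem:four} bounds every one of them.

\begin{lemma}[Four-point inequality]\label{lem:four}
Let $f$ be $G$-Lipschitz and $\sigma$-strongly convex on $\K$, and let Assumption~\ref{ass:link} hold.
For all $w,v\in\K_\delta$ and every unit vector $U$ with $s>0$,
\[
 f(w)-f(v)+\frac\sigma2r^2
 \le r\,\frac{\psi(\Delta_+)-\psi(\Delta_-)}{4\delta s}+G\delta+(2-s)\kappa G^2\delta r.
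\]
\end{lemma}

\begin{proof}[Proof outline]
Average $f$ over the two lines $w\pm\delta z+\mathbb Re$ to obtain a convex function of one variable.
For a linear link, the quotient is its secant slope over $[-\delta s,\delta s]$.
This dominates its secant slope between a point near $v$ and a point near $w$.
The last term pays for the nonlinearity of $\psi$. See Appendix~\ref{app:four}.
\end{proof}

\paragraph{Why the ball is not needed.}
One could write each quotient as the integral of a derivative along a chord of the ball, and so return to the sphere-to-ball formula.
But a secant slope is already the quantity that convexity controls.
It also makes the role of dimension plain: $\Delta_+-\Delta_-$ is of order $s$, so the factor $d$ in the estimator enters only through the weight $d\,s^2$, whose mean is one.

\subsection{Interval regret transfer}
\label{sec:transfer}

Define
\[
 C_{\mathrm{ref}}=G(D+1)+\Bigl(2-\frac1{\sqrt d}\Bigr)\frac{MG^2D}\gamma.
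\]
The constant $C_{\mathrm{sph}}$ of \citet{lu2026} has $2d/(d+1)$ in place of $2-1/\sqrt d$.
Since $2\sqrt d\le d+1$, we have $C_{\mathrm{ref}}\le C_{\mathrm{sph}}$ in every dimension, so the next result contains their Theorem~1.

\begin{theorem}[Interval regret transfer]\label{thm:main}
Let the losses be $G$-Lipschitz and $\sigma$-strongly convex with $\sigma\ge0$, let Assumption~\ref{ass:link} hold, and let $0<\delta\le1/2$.
Fix $I=[a,b]\subseteq[1,T]$ and $W^*=(w_t^*)_{t\in I}$ in $\K$ independently of the learner's randomization, and put $v_t=\Pi_{\K_\delta}(w_t^*)$.
For every base algorithm, the wrapper satisfies
\[
 \Reg(W^*,I)\le\E\sum_{t\in I}\bigl(q_t(w_t)-q_t(v_t)\bigr)+C_{\mathrm{ref}}\,\delta|I|.
\]
In addition, $\norm{v_t-w_t^*}\le(D-1)\delta$ and
$\sum_{t=a+1}^b\norm{v_t-v_{t-1}}\le\sum_{t=a+1}^b\norm{w_t^*-w_{t-1}^*}$.
\end{theorem}

\begin{proof}[Proof outline]
Average Lemma~\ref{lem:four} with weight $d\,s^2$.
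Replacing $w_t$ by the queries and $v_t$ by $w_t^*$ costs a further $GD\delta$. See Appendix~\ref{app:main}.
\end{proof}

\section{Consequences of the Transfer: Algorithms and Regrets}
\label{sec:consequences}

Theorems~2--5 of \citet{lu2026} follow by inserting a pathwise bound for a standard base algorithm into the transfer theorem.
Beyond that theorem, they use only $\norm{\widehat g_t}=d/(2\gamma\delta)$, which is clear from \eqref{eq:surrogate}.
They therefore hold with $C_{\mathrm{ref}}$ in place of $C_{\mathrm{sph}}$.
Table~\ref{tab:rates} recalls the outcome. We have nothing to change in the analysis of the base algorithms, which is given in their Appendix~E.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Loss class} & \textbf{Benchmark} & \textbf{Surrogate regret} & \textbf{Radius $\delta$} & \textbf{Dueling regret}\\
\midrule
Convex & Static, adaptive & $\sqrt T/\delta$ & $T^{-1/4}$ & $T^{3/4}$\\
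Convex & Dynamic & $\sqrt{T(1+P_T/D)}/\delta$ & $T^{-1/4}$ & $T^{3/4}\sqrt{1+P_T/D}$\\
Strongly convex & Static & $\ell_T/\delta^2$ & $(\ell_T/T)^{1/3}$ & $T^{2/3}\ell_T^{1/3}$\\
Strongly convex & Adaptive & $\ell_T^2/\delta^2$ & $(\ell_T^2/T)^{1/3}$ & $T^{2/3}\ell_T^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude, with $\ell_T=1+\log T$ and $P_T$ the path length of the comparators.
The base algorithms are, in order, those of \citet{zinkevich2003}, \citet{zhang2018a}, \citet{hazan2007} and \citet{zhang2018b}.}
\label{tab:rates}
\end{table}

\section{Smooth Losses and Ellipsoidal Exploration}
\label{sec:smooth}

Suppose now that each $f_t$ also has an $L$-Lipschitz gradient on $\K$, and that $\rho$ is odd and $C^3$ with $|\rho'''|\le M_3$ on $[-2G,2G]$.
Let $\Phi$ be a $\nu$-self-concordant barrier for $\K$ with positive definite Hessian (Appendix~\ref{app:barrier}).
Fix $0<\delta\le\delta_0=\min\{1/2,1/D\}$ and $0<\eta\le\gamma\delta/d$.
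The ellipsoidal follow-the-regularized-leader (FTRL) algorithm of \citet{lu2026} uses
\begin{equation}\label{eq:ftrl}
\begin{gathered}
 w_t=\operatorname*{arg\,min}_{w\in\Int\K}\Bigl\{\Phi(w)+\eta\sum_{j<t}q_j(w)\Bigr\},\qquad
 A_t=\bigl(\nabla^2\Phi(w_t)+\eta\sigma tI_d\bigr)^{-1/2},\\
 w_t^\pm=w_t\pm\delta A_tU_t,\qquad
 \widehat g_t=-\frac d{2\gamma\delta}\,o_tA_t^{-1}U_t,
\end{gathered}
\end{equation}
with $q_t$ formed from $\widehat g_t$ as in \eqref{eq:surrogate}.

\subsection{Four-point inequality on an ellipsoid}

Drop the index $t$ again. For $v\in\K$, write $w-v=rAe$ with $r\ge0$ and $\norm e=1$.
Keep the notation \eqref{eq:notation}, but with $\Delta(x)=f(w+\delta Ax)-f(w-\delta Ax)$.
Since $\ip{A^{-1}U}{w-v}=r\ip Ue$, the identity \eqref{eq:reflect} holds unchanged.
The rectangle becomes a parallelogram, still with two sides parallel to $w-v$.

\begin{lemma}[Smooth four-point inequality]\label{lem:smooth}
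Suppose that $w+\delta A\B\subseteq\Int\K$ and $\varepsilon:=\delta\op A\le1$.
For all $v\in\K$ and every unit vector $U$ with $s>0$,
\[
 f(w)-f(v)+\frac\sigma2\norm{w-v}^2
 \le r\,\frac{\psi(\Delta_+)-\psi(\Delta_-)}{4\delta s}
 +\Bigl(\frac L2+\frac{2M_3G^3D}\gamma\Bigr)\varepsilon^2.
\]
\end{lemma}

\begin{proof}[Proof outline]
Apply the mean value theorem to $\psi\circ\Delta$ between $z-se$ and $z+se$. See Appendix~\ref{app:smoothlemma}.
\end{proof}

\subsection{Static regret for smooth losses}

\begin{theorem}[Static regret of ellipsoidal FTRL]\label{thm:smooth}
Under the hypotheses of this section, let $C=L+2M_3G^3D/\gamma$. For every $0<\alpha<1$, the algorithm \eqref{eq:ftrl} satisfies
\[
 \Reg_S(T)\le\frac{\nu\log(1/\alpha)}\eta+\frac{\eta d^2T}{4\gamma^2\delta^2}
 +C\delta^2\sum_{t=1}^T\E\op{A_t}^2+\alpha GDT.
\]
\end{theorem}

\begin{proof}[Proof outline]
Average Lemma~\ref{lem:smooth} with weight $d\,s^2$, and telescope the minimum values of the FTRL objectives. See Appendix~\ref{app:smooththm}.
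\end{proof}

The second term is half of the one in Theorem~6 of \citet{lu2026}, and the other terms agree.
To recover their rates, take $\alpha=1/(T+1)$ and $\eta=(\gamma\delta/d)\sqrt{\ell_T/T}$.
The bound $\op{A_t}\le D$ and the radius $\delta=\delta_0(\ell_T/T)^{1/6}$ give $\mathcal O(T^{2/3}\ell_T^{1/3})$.
If $\sigma>0$, then $\op{A_t}^2\le1/(\eta\sigma t)$, and $\delta=\delta_0$ gives $\mathcal O(\sqrt{T\ell_T})$.

\section{Conclusion}

The DTFO transfer theorem is the average of an inequality between secant slopes, and the same pairing of directions handles ellipsoidal exploration.
The saving comes from never computing the mean of the estimator.
Accordingly, we do not reprove the vector identity in Lemma~1 of \citet{lu2026} or the trace bound in their Lemma~2.
Those remain informative when the gradient itself is of interest, but the regret theorems do not need them.

\appendix

\section{Related Works}
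\label{app:related}

\paragraph{Continuous Dueling.}
The closest work is \citet{lu2026}, from which we take the model, the algorithms, the statements and the projection of the comparator.
\citet{yue2009} and \citet{kumagai2017} adapt bandit gradient methods to comparisons of a fixed objective.
\citet[Eq.~(3)]{saha2025} use the symmetric query pair and apply the Stokes identity to the link composed with a smooth loss difference.
More recently, \citet[Lemma~3.6]{chen2026} use the same identity to study gradient estimation from comparisons.
Our proof replaces this step.

\paragraph{Symmetry of Random Directions.}
Reflection is a classical device, and it has been used with comparison feedback before.
Analyses of sign feedback rest on the fact that $\E[\operatorname{sign}(\ip gU)U]$ is parallel to $g$ \citep{saha2021}, and \citet[Lemma~3.2]{ren2026} prove this by reflecting about $g$.
There the symmetry is applied to a linear function, and smoothness connects it to the loss.
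Here the mirror is set by the comparator and applied to the nonsmooth loss itself.

\paragraph{Bandit Convex Optimization.}
Ball smoothing and the shrinking of the domain go back to \citet{flaxman2005}.
See \citet{agarwal2010} and \citet{shamir2017} for two-point feedback, and \citet{lattimore2024} for a general account.
Exploration with a barrier was developed by \citet{abernethy2008}, \citet{saha2011} and \citet{hazan2014}.
In Lemma~\ref{lem:smooth} we combine smoothness and convexity at a nearby point, as do \citet{devolder2014}, \citet[Eq.~(4)]{saha2025} and \citet[Lemma~2]{lu2026}.
The barrier estimates in Appendix~\ref{app:barrier} are textbook material.

\section{Proof of Lemma~\ref{lem:four}}
\label{app:four}

\begin{proof}
Put $R=\max\{r,\delta s\}$ and
\[
 \varphi(\tau)=\frac{f(w+\delta z+\tau e)+f(w-\delta z+\tau e)}2,\qquad -R\le\tau\le\delta s.
\]
At $\tau=\delta s$, both arguments lie in $w+\delta\B\subseteq\K$.
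At $\tau=-R$, they equal $v\pm\delta z-(R-r)e$.
These lie in $v+\delta\B\subseteq\K$, because $0\le R-r\le\delta s$, $z\perp e$ and $\norm z^2+s^2=1$.
Hence $\varphi$ is well defined, and $\varphi(-R)\le f(v)+G\delta$.
Convexity gives $\varphi(0)\ge f(w)$.
Regrouping the four corner values gives
\[
 p:=\frac{\Delta_+-\Delta_-}2=\varphi(\delta s)-\varphi(-\delta s).
\]

\noindent\textbf{The loss.}
The function $\varphi(\tau)-\sigma\tau^2/2$ is convex, so its secant slope is nondecreasing in each endpoint.
Comparing $[-\delta s,\delta s]$ with $[-R,0]$, and writing $N=f(w)-f(v)-G\delta$, we get
\begin{equation}\label{eq:secant}
 r\,\frac p{2\delta s}
 \ge r\left(\frac{\varphi(0)-\varphi(-R)}R+\frac{\sigma R}2\right)
 \ge\frac rR\,N+\frac\sigma2r^2
 \ge N+\frac\sigma2r^2.
\end{equation}
The last step is an equality if $R=r$. Otherwise $r<R\le\delta$, and it holds because $N\le G(r-\delta)\le0$.

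\medskip\noindent\textbf{The link.}
Write $\Delta_\pm=m\pm p$ and $\beta=2G\delta$.
Since $f$ and $\varphi$ are $G$-Lipschitz, $|m|+|p|=\max|\Delta_\pm|\le\beta$ and $|p|\le\beta s$.
By \eqref{eq:psi},
\begin{equation}\label{eq:link}
\begin{aligned}
 |\psi(\Delta_+)-\psi(\Delta_-)-2p|
 &=\left|\int_{-p}^p\bigl(\psi'(m+x)-1\bigr)\,\mathrm dx\right|
 \le\kappa|p|\,(2|m|+|p|)\\
 &\le\kappa|p|\,(2\beta-|p|)
 \le\kappa\beta^2s(2-s),
\end{aligned}
\end{equation}
where the last step uses that $x(2\beta-x)$ increases on $[0,\beta]$.
Multiplied by $r/(4\delta s)$, the right side becomes $(2-s)\kappa G^2\delta r$.
Combining this with \eqref{eq:secant} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Because $\B\subseteq\K$, convexity gives $(1-\delta)w_t^*\in\K_\delta$.
The point of $\B$ farthest from $w_t^*$ is at distance $\norm{w_t^*}+1$, which is therefore at most $D$. Hence
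\[
 \norm{v_t-w_t^*}\le\delta\norm{w_t^*}\le(D-1)\delta.
\]
The path-length bound holds because projection onto a closed convex set is nonexpansive.

Apply Lemma~\ref{lem:four} to $f_t,w_t,v_t$, multiply by $d\,s^2$, and take $\E_t$. Directions with $s=0$ contribute zero to both sides.
We have $q_t(w_t)-q_t(v_t)=\ip{\widehat g_t}{w_t-v_t}-\sigma r^2/2$ and $r\le D$, so \eqref{eq:reflect} and \eqref{eq:moments} give
\[
 f_t(w_t)-f_t(v_t)\le\E_t[q_t(w_t)-q_t(v_t)]+G\delta+\bigl(2-d^{-1/2}\bigr)\kappa G^2D\delta.
\]
Finally, $f_t(w_t^\pm)\le f_t(w_t)+G\delta$ and $f_t(v_t)\le f_t(w_t^*)+G(D-1)\delta$.
The errors add up to $C_{\mathrm{ref}}\delta$.
Sum over $t\in I$ and take expectations.
\end{proof}

\section{Proofs for Smooth Losses}

\subsection{Barrier geometry}
\label{app:barrier}

A $\nu$-self-concordant barrier is a convex $C^3$ function $\Phi$ on $\Int\K$ that tends to infinity at the boundary and whose restriction $g$ to any line satisfies $|g'''|\le2(g'')^{3/2}$ and $(g')^2\le\nu g''$.
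We use three standard facts; see \citet[Chapter~2]{nesterov1994}, and \citet[Section~9.6.3]{boyd2004} for (c).
We quote the first, the Dikin ellipsoid inclusion, and recall the proofs of the others. Let $x\in\Int\K$.
\begin{enumerate}
\item[(a)] \emph{If $h^\top\nabla^2\Phi(x)h<1$, then $x+h\in\Int\K$.}

\item[(b)] \emph{If $u\in\K$ and $0<\alpha<1$, then $\Phi((1-\alpha)u+\alpha x)\le\Phi(x)+\nu\log(1/\alpha)$.}

The condition $(g')^2\le\nu g''$ says that $\exp(-\Phi/\nu)$ is concave.
Extended continuously by zero to the boundary, it is concave and nonnegative on $\K$.
Its value at $(1-\alpha)u+\alpha x$ is thus at least $\alpha$ times its value at $x$.

\item[(c)] \emph{If $F$ is $\Phi$ plus a convex quadratic and $\lambda=\norm{\nabla^2F(x)^{-1/2}\nabla F(x)}\le1/2$, then $F(x)-\min F\le\lambda^2$.}

Let $g(\tau)=F(x+\tau h)$ for feasible $\tau\ge0$, with $h$ scaled so that $g''(0)=1$. Then $g'(0)\ge-\lambda$.
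Adding a convex quadratic preserves $|g'''|\le2(g'')^{3/2}$, so $(g'')^{-1/2}$ is $1$-Lipschitz and $g''(\tau)\ge(1+\tau)^{-2}$.
Integrating twice gives
\[
 g(\tau)-g(0)\ge(1-\lambda)\tau-\log(1+\tau)\ge\lambda+\log(1-\lambda)\ge-\lambda^2.
\]
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:smooth}}
\label{app:smoothlemma}

\begin{proof}
By the mean value theorem, some $x\in\B$ on the segment from $z-se$ to $z+se$ satisfies
\[
 r\,\frac{\psi(\Delta_+)-\psi(\Delta_-)}{4\delta s}=\psi'(\Delta(x))\,S,
 \qquad
 S=\frac12\ip{\nabla f(w+h)+\nabla f(w-h)}{w-v},
\]
where $h=\delta Ax$ and we used $rAe=w-v$.
Here $\norm h\le\varepsilon$, $|\Delta(x)|\le2G\varepsilon\le2G$ and $|S|\le GD$.
As $\psi$ is odd, $\psi''(0)=0$, and Taylor's theorem gives $|\psi'(\Delta(x))-1|\le2M_3G^2\varepsilon^2/\gamma$.
So the quotient on the left is at least $S-2M_3G^3D\varepsilon^2/\gamma$.

For each of $y=w\pm h$, smoothness and strong convexity give
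\[
 f(w)\le f(y)+\ip{\nabla f(y)}{w-y}+\frac L2\varepsilon^2,\qquad
 f(v)\ge f(y)+\ip{\nabla f(y)}{v-y}+\frac\sigma2\norm{v-y}^2.
\]
Subtract, and average over the two choices of $y$.
The average of $\norm{v-y}^2$ is at least $\norm{w-v}^2$, so
$f(w)-f(v)+\frac\sigma2\norm{w-v}^2\le S+\frac L2\varepsilon^2$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\label{app:smooththm}

\begin{proof}
Fix $u\in\K$ and put $v=(1-\alpha)u+\alpha w_1$, a deterministic interior point.

\medskip\noindent\textbf{Transfer.}
Since $A_t^{-2}\succeq\nabla^2\Phi(w_t)$, fact (a) gives $w_t+A_tx\in\Int\K$ whenever $\norm x<1$.
Hence the queries are feasible, $\op{A_t}\le D$, and $\delta\op{A_t}\le1$.
Multiply Lemma~\ref{lem:smooth} by $d\,s^2$ and take $\E_t$, using \eqref{eq:reflect} and \eqref{eq:moments}.
By smoothness, the average of $f_t(w_t^\pm)$ exceeds $f_t(w_t)$ by at most $\frac L2\delta^2\op{A_t}^2$. Therefore
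\begin{equation}\label{eq:smoothtransfer}
 \E_t\frac{f_t(w_t^+)+f_t(w_t^-)}2-f_t(v)\le\E_t[q_t(w_t)-q_t(v)]+C\delta^2\op{A_t}^2.
\end{equation}

\noindent\textbf{Surrogate regret.}
Let $F_t=\Phi+\eta\sum_{j\le t}q_j$.
As $w_t$ is an interior minimizer of $F_{t-1}$, we have $\nabla F_t(w_t)=\eta\widehat g_t$, and also $\nabla^2F_t(w_t)=A_t^{-2}$.
So fact (c) applies with $\lambda=\eta\norm{A_t\widehat g_t}=\eta d/(2\gamma\delta)\le1/2$, and
\[
 \eta q_t(w_t)=F_t(w_t)-\min F_{t-1}\le\min F_t-\min F_{t-1}+\lambda^2.
\]
Sum over $t$, and use $\min F_T\le F_T(v)$, $\min F_0=\Phi(w_1)$ and fact (b):
\[
 \sum_{t=1}^T\bigl(q_t(w_t)-q_t(v)\bigr)
 \le\frac{\Phi(v)-\Phi(w_1)+T\lambda^2}\eta
 \le\frac{\nu\log(1/\alpha)}\eta+\frac{\eta d^2T}{4\gamma^2\delta^2}.
\]
Sum \eqref{eq:smoothtransfer} over $t$, take expectations and insert this bound.
Since $f_t(v)\le f_t(u)+\alpha GD$ and $u$ was arbitrary, the theorem follows.
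\end{proof}

\end{document}
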